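# Generic proper efficiency in linear fractional vector optimization: the exact threshold for mixed-integer problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huong, Yao and Yen asked whether, for almost all linear fractional vector optimization problems, every efficient solution is properly efficient in the sense of Geoffrion. We settle this question for problems with $m\ge2$ criteria, $z$ integer variables and $c$ continuous variables, whose denominators are positive on a polyhedron given by at least $z+c$ inequalities. The answer is affirmative if and only if $z\le1$, $c=0$, or $m\le z+1$. This includes the original case $z=0$. In all other cases we construct an open set of data on which every problem has infinitely many improperly efficient solutions, and we find the sharp generic bound $\min\{m-z-2,\,c-1\}$ for the dimension of the set of such solutions. If the polyhedron is fixed, its constraint matrix is rational, and $z\ge2$, the bound becomes $\min\{m-4,\,c-1\}$ and is sharp on the nonnegative orthant. We also show that the third regularity condition of Huong, Yao and Yen is superfluous, and that the other two remain sufficient with integer variables when the constraint matrix is rational.

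**Keywords** Linear fractional vector optimization · Geoffrion's properly efficient solution · Unbounded constraint set · Mixed-integer problem · Generic property · Regularity condition

**Mathematics Subject Classification** 90C29 · 90C32 · 90C11 · 14P10

## 1 Introduction

*Linear fractional vector optimization problems* (LFVOPs) arise when several ratios, such as unit costs or rates of return, have to be optimized together [17]. Indivisible decisions lead to LFVOPs with integer variables; see, e.g., [3].

Geoffrion [7] called an efficient solution *proper* if a gain in one criterion is always paid for, at a bounded rate, by a loss in another. For problems with continuous variables, all efficient solutions are proper when the criteria are affine (Isermann [14]) or when the constraint polyhedron is bounded (Choo [5]). Chew and Choo [4] obtained the same conclusion for pseudolinear criteria under a boundedness condition, and showed that it can fail for LFVOPs on unbounded polyhedra.

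Huong, Yao and Yen [11] gave sufficient conditions for properness in terms of the recession cone of the constraint set. They used two regularity conditions for two criteria, and three conditions for more criteria. Further sufficient conditions appear in [10, 12, 13], and Huong and Yen [13] also described classes of problems with no proper solution. All these results concern continuous variables.

The paper [11] ends by equipping the space of problem data with Lebesgue measure. Its question (Q3) asks whether efficiency and proper efficiency coincide for almost all data. We have found no answer in the literature. For continuous variables the answer is affirmative, and the reason is simple: generic denominators have bounded ratios (Lemma 2.2 below), which brings one to the situation treated by Chew and Choo.

Our aim is to determine how far this generic form of Choo's theorem extends when $z$ of the variables are integer and $c$ are continuous. It holds for all continuous problems and for all pure integer problems. Between these two extremes it can fail. With at least $z+c$ constraints, *it fails exactly when $z\ge2$, $c\ge1$, and the number $m$ of criteria is at least $z+2$* (Corollary 3.7). The failure then occurs at every point of an open set of data, so it affects problems with rational coefficients and cannot be removed by a small perturbation.

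We also obtain the sharp generic bound for the dimension of the set of improper solutions, both when the constraints vary and when they are fixed and rational (Theorems 3.4–3.6). In particular, on any fixed polyhedron with a rational constraint matrix, almost all problems with at most three criteria have only proper solutions.

Irrational directions are a classical source of difficulty in integer programming. Meyer [16] showed that irrational data can prevent an infimum from being attained. Del Pia and Sommerfeld [6] recently studied attainment in the quadratic case, where they also observe a difference between one and two integer variables. In those examples the irrational numbers are put into the data. In ours they are produced by the ratios and cannot be avoided, which we prove with Hilbert's irreducibility theorem. Our upper bounds use Diophantine approximation along recession directions, an idea borrowed from the theory of lattice-free convex sets (see [1]).

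Section 2 collects definitions and auxiliary facts. The main results are proved in Sect. 3. Section 4 describes the smallest counterexample and reexamines the regularity conditions of [11]. Section 5 contains some open questions.

## 2 Preliminaries

Let $m\ge2$, $p\ge1$, $z,c\ge0$, and $n=z+c\ge1$. Put $I=\{1,\dots,m\}$ and $\Lambda=\mathbb Z^z\times\mathbb R^c$, and let $\pi:\mathbb R^n\to\mathbb R^z$ be the projection onto the integer coordinates. Given a matrix $C\in\mathbb R^{p\times n}$ with rows $C_k$ and a vector $d\in\mathbb R^p$, set
$$K=\{x\in\mathbb R^n: Cx\le d\},\qquad X=K\cap\Lambda .$$
If $K\neq\emptyset$, its recession cone is $0^+K=\{v:Cv\le0\}$. The criteria are
$$f_i(x)=\frac{a_i^Tx+\alpha_i}{D_i(x)},\qquad D_i(x)=b_i^Tx+\beta_i\qquad(i\in I),$$
and we study the problem
$$\text{(VP)}\qquad \text{Minimize } f(x)=(f_1(x),\dots,f_m(x))\ \text{ subject to } x\in X .$$

As in [11], (VP) is represented by the *data point* $\omega=(A,\alpha,B,\beta,C,d)\in\mathbb R^s$, where $A$ and $B$ have rows $a_i^T$ and $b_i^T$, and $s=(2m+p)(n+1)$. When $K$ is fixed, the data point is $(A,\alpha,B,\beta)\in\mathbb R^{s'}$ with $s'=2m(n+1)$. The data are *admissible* if $K\ne\emptyset$ and all $D_i$ are positive on $K$. We consider only admissible data, and "almost all" refers to Lebesgue measure.

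**Definition 2.1** A point $\bar x\in X$ is *efficient* if no $x\in X$ satisfies $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$. An efficient point $\bar x$ is *properly efficient* [7] if there is $M>0$ with the following property: whenever $x\in X$ and $f_i(x)<f_i(\bar x)$, some $j\in I$ satisfies
$$f_i(\bar x)-f_i(x)\le M\big(f_j(x)-f_j(\bar x)\big).$$
The sets of these points are denoted by $E$ and $E^{Ge}$.

Thus $\bar x\in E$ is improper if and only if there are $i\in I$, points $x^\nu\in X$, and positive numbers $\varepsilon_\nu\to0$ such that
$$f_i(x^\nu)<f_i(\bar x),\qquad f_j(x^\nu)-f_j(\bar x)\le\varepsilon_\nu\big(f_i(\bar x)-f_i(x^\nu)\big)\quad(j\in I).\tag{2.1}$$

It is convenient to treat criteria and constraints together. Put $I^+=\{1,\dots,m+p\}$. For $y\in\mathbb R^m$ define the affine functions
$$\ell_i(x)=a_i^Tx+\alpha_i-y_iD_i(x)\quad(i\in I),\qquad \ell_{m+k}(x)=C_kx-d_k\quad(1\le k\le p),\tag{2.2}$$
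and let $g_r$ be the gradient of $\ell_r$. If $y=f(\bar x)$, then
$$\ell_i(\bar x)=0,\qquad f_i(x)-f_i(\bar x)=\frac{\ell_i(x)}{D_i(x)},\qquad g_i=D_i(\bar x)\nabla f_i(\bar x)\qquad(i\in I).\tag{2.3}$$

We call admissible data *coercive* if $b_i^Tv>0$ for all $i\in I$ and $v\in(0^+K)\setminus\{0\}$.

**Lemma 2.2** *Almost all admissible data are coercive, whether $K$ varies or is fixed. For coercive data, all the ratios $D_j/D_i$ are bounded on $K$.*

*Proof* Fix $C$. Admissibility forces each $b_i$ into the convex cone $\{b: b^Tv\ge0 \text{ whenever } Cv\le0\}$. If $b_i^Tv=0$ for a nonzero $v\in0^+K$, then $b_i-\varepsilon v$ lies outside this cone for every $\varepsilon>0$. So $b_i$ is on its boundary, which is a null set. Fubini's theorem gives the first assertion.

Suppose the data are coercive and $D_j(x^\nu)/D_i(x^\nu)\to\infty$ with $x^\nu\in K$. Then $\|x^\nu\|\to\infty$, and along a subsequence $x^\nu/\|x^\nu\|\to v\in0^+K$. The ratio tends to the finite number $b_j^Tv/b_i^Tv$, a contradiction. □

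A linear subspace is *rational* if it is spanned by rational vectors. By $\dim$ we mean Hausdorff dimension, which agrees with the usual dimension on semialgebraic sets. *A bound $\dim Y\le\delta$ with $\delta<0$ means that $Y$ is empty.* We use four classical facts.

**(F1)** (Hoffman [9]) Suppose a finite system of linear inequalities has a solution in an affine subspace $L$. Then the distance from a point of $L$ to the set of solutions in $L$ is at most a fixed multiple of the largest violation at that point.

**(F2)** (Kronecker; see [8, Chap. XXIII]) Let $H_0\subset\mathbb R^z$ be a rational subspace, and let $v\in H_0$ lie in no proper rational subspace of $H_0$. Then $\{tv:t\ge t_0\}+(H_0\cap\mathbb Z^z)$ is dense in $H_0$ for every $t_0$.

**(F3)** (See [2, Sects. 2.8 and 9.3]) Let $Z\subset\mathbb R^s\times\mathbb R^N$ be semialgebraic with $\dim Z\le s+\delta$, where $\delta\in\mathbb Z$. Then the fibre of $Z$ over almost every point of $\mathbb R^s$ has dimension at most $\delta$.

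**(F4)** (Hilbert; see [15, Chap. 9]) Let $F\in\mathbb Q[t,Y]$ be irreducible, with $\deg_YF\ge2$. Then there are infinitely many positive integers $t$ for which $F(t,\cdot)$ has no rational root.

## 3 The exact threshold for generic proper efficiency

Throughout this section,
$$\delta(k)=\min\{m-k-2,\ c-1\}.$$

### 3.1 The structure of an improperly efficient solution

Fix $\bar x\in E$ and put $y=f(\bar x)$ in (2.2). Define
$$R=\{v: g_r^Tv\le0\ \ \forall r\in I^+\},\qquad V=\operatorname{span}R,\qquad T=\{r\in I^+: g_r^Tv=0\ \ \forall v\in R\}.$$
If $v$ is in the relative interior $\operatorname{ri}R$, then $g_r^Tv<0$ for all $r\notin T$. Hence, if $g_r^Tu\le0$ for all $r\in T$, then $u+tv\in R$ for large $t$. It follows that
$$V=\{u:g_r^Tu\le0\ \ \forall r\in T\}=\{u:g_r^Tu=0\ \ \forall r\in T\}.\tag{3.1}$$
By (3.1), the vectors $g_r$, $r\in T$, span $V^\perp$. If $T\neq\emptyset$, they are linearly dependent, since otherwise the system $g_r^Tu=-1$, $r\in T$, would be solvable. Thus
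$$T\ne\emptyset\ \Longrightarrow\ |T|\ge n-\dim V+1.\tag{3.2}$$

Let $H_0$ be the smallest rational subspace of $\mathbb R^z$ containing $\pi V$. Put $h=\dim H_0$ and $H=\pi^{-1}(H_0)$. A *layer* is a set $L=x+H$ with $x\in\Lambda$. Since $H_0$ is rational, a bounded set meets only finitely many layers. For a layer $L$, put
$$Q_L=\{x\in L:\ell_r(x)\le0\ \ \forall r\in T\},\qquad S_L=\{r\in T:\ell_r\equiv0\text{ on }Q_L\}.$$
We call $L$ *improving* if $Q_L\ne\emptyset$ and $I\not\subset S_L$. The layer $\bar L=\bar x+H$ satisfies $\bar x\in Q_{\bar L}$.

We shall use the following observation, in which $Q_L\neq\emptyset$.

**(D)** Let $\emptyset\ne S\subset S_L$, and let $U\subset H$ be a subspace on which all $g_r$ with $r\in S_L\setminus S$ vanish. Then the restrictions $g_r|_U$, $r\in S$, are linearly dependent.

Indeed, otherwise some $u\in U$ has $g_r^Tu=-1$ for all $r\in S$. For $x\in\operatorname{ri}Q_L$ and small $\varepsilon>0$, the point $x+\varepsilon u$ then lies in $Q_L$, contrary to the definition of $S_L$.

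**Lemma 3.1** *If the data are coercive and $\bar x\in E\setminus E^{Ge}$, then there is an improving layer.*

*Proof* Suppose that no layer is improving. Then $I\subset S_{\bar L}\subset T$. Take $i$ and $x^\nu$ as in (2.1), and put $\gamma_\nu=-\ell_i(x^\nu)>0$. By (2.3) and Lemma 2.2, after multiplying the $\varepsilon_\nu$ by a constant we have
$$\ell_r(x^\nu)\le\varepsilon_\nu\gamma_\nu\qquad(r\in T).$$
Replace $x^\nu$ by its orthogonal projection $\tilde x^\nu$ onto $V^\perp$. This changes neither its layer nor the values of $\ell_r$ for $r\in T$.

If $\{\tilde x^\nu\}$ were unbounded, it would have a limiting unit direction $u\in V^\perp$. Since $\gamma_\nu=O(1+\|\tilde x^\nu\|)$, we would get $g_r^Tu\le0$ for all $r\in T$, contradicting (3.1). So $\{\tilde x^\nu\}$ and $\{\gamma_\nu\}$ are bounded.

Passing to a subsequence, we may assume that the $\tilde x^\nu$ lie in one layer $L$ and converge. Their limit belongs to $Q_L$. By (F1), $\operatorname{dist}(\tilde x^\nu,Q_L)\le\kappa\varepsilon_\nu\gamma_\nu$ for a constant $\kappa$. As $L$ is not improving, $\ell_i$ vanishes on $Q_L$. Hence $\gamma_\nu\le\|g_i\|\kappa\varepsilon_\nu\gamma_\nu$, which is impossible for large $\nu$. □

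**Lemma 3.2** *If $\bar x\in E$ and $L$ is improving, then $\pi Q_L$ has empty interior in $\pi L$.*

*Proof* Suppose not. Then $\pi$ maps the affine hull of $Q_L$ onto $\pi L$. So there is a nonempty bounded set $O\subset\operatorname{ri}Q_L$ such that $\pi O$ is open in $\pi L$.

For every proper rational subspace $H'$ of $H_0$, the set $V\cap\pi^{-1}(H')$ is a proper subspace of $V$. There are only countably many such $H'$, so we can choose $v\in\operatorname{ri}R$ with $\pi v$ in none of them. By (F2), there are arbitrarily large $t$ for which some $x\in O$ satisfies $x+tv\in\Lambda$.

For $r\in T$ we have $\ell_r(x+tv)=\ell_r(x)\le0$, and the inequality is strict if $r\notin S_L$. For $r\notin T$ we have $\ell_r(x+tv)<0$ once $t$ is large, uniformly in $x\in O$. Therefore $x+tv\in X$ and $f(x+tv)\le f(\bar x)$, with strict inequality in every criterion from the nonempty set $I\setminus S_L$. This contradicts $\bar x\in E$. □

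**Proposition 3.3** *If the data are coercive and $\bar x\in E\setminus E^{Ge}$, then $V\ne\{0\}$, $h\ge2$, and $S_L\ne\emptyset$ whenever $Q_L\neq\emptyset$. Consequently, $E=E^{Ge}$ if $K$ is bounded, or if $z\le1$ and the data are coercive.*

*Proof* Let $L$ be an improving layer. Since $Q_L+V=Q_L$, Lemma 3.2 gives $\pi V\ne H_0$. Thus $\pi V$ is not rational, which implies $V\ne\{0\}$ and $h\ge2$. By the same lemma $Q_L$ has empty interior in $L$, so $S_L\neq\emptyset$. If a layer with $Q_L\ne\emptyset$ is not improving, then $S_L\supset I$.

For the last assertion, note that $h\le z$. Also, if $K$ is bounded, then the data are coercive and $V=\{0\}$. □

By Lemma 2.2, it follows that $E=E^{Ge}$ for almost all data when $z\le1$.

### 3.2 Upper bounds

**Theorem 3.4** *Let $z\ge2$. For almost all admissible data in $\mathbb R^s$,*
$$\dim(E\setminus E^{Ge})\le\delta(z).$$

*Proof* By Lemma 2.2 we may restrict attention to coercive data. Let $\bar x\in E\setminus E^{Ge}$, and put $w=\dim V\ge1$. We claim that there is a nonempty set $S\subset T$ such that

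1. $g_r|_V=0$ for all $r\in T$;
2. the restrictions $g_r|_H$, $r\in S$, are linearly dependent;
3. $\ell_r(\bar x)=0$ for all $r\in I\cup S$;

and one of the following holds:

(α) $I\not\subset S$;

(β) there are an index $k\in I^+\setminus(I\cup S)$, a set $S'\subset I^+\setminus\{k\}$ and a layer $L$ such that $g_k|_H$ is a linear combination of the $g_r|_H$, $r\in S'$, and the functions $\ell_r$, $r\in S'\cup\{k\}$, have a common zero in $L$.

To see this, take an improving layer $L$. By (D), there is a minimal set $S^*\subset S_L$ for which the $g_r|_H$, $r\in S^*$, are dependent. If all $\ell_r$ with $r\in S^*$ vanish at $\bar x$, take $S=S^*$. Then (α) holds, because $I\not\subset S_L$.

Otherwise, choose $k\in S^*$ with $\ell_k(\bar x)\ne0$, and put $S'=S^*\setminus\{k\}$ and $S=S_{\bar L}$. Proposition 3.3 and (D) give property 2. Property 3 holds because $\bar x\in Q_{\bar L}$, and it implies $k\notin I\cup S$. Thus (β) holds, and the claim is proved.

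Now fix the discrete labels $\xi=\pi\bar x$, $H$, $w$, $T$, $S$ and, in case (β), also $k$, $S'$, $L$. There are countably many choices. Let $Z$ be the semialgebraic set of all
$$(\omega,y,\bar x,V)\in\mathbb R^s\times\mathbb R^m\times\pi^{-1}(\xi)\times\operatorname{Gr}(w,H)$$
satisfying 1–3 and, in case (β), the conditions listed there. Here $\operatorname{Gr}(w,H)$ is the Grassmannian of $w$-dimensional subspaces of $H$, and the $\ell_r$ are given by (2.2). Put $e=0$ in case (α) and $e=1$ in case (β). By (F3), it suffices to show that $\dim Z\le s+\delta(z)$.

The passage from $(\omega,y)$ to $\big(B,\beta,y,(\ell_r)_{r\in I^+}\big)$ is a polynomial automorphism of $\mathbb R^{s+m}$. So we may treat the gradients and the constant terms of the $\ell_r$ as free coordinates.

The pair $(\bar x,V)$ ranges over a set of dimension $c+w(h+c-w)$. Fix this pair. Property 1 imposes $|T|w$ independent linear equations. Subject to these, the $g_r|_H$ with $r\in S$ are arbitrary linear forms on $H/V$. Hence property 2 has codimension
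$$\mu=\max\{0,\ h+c-w-|S|+1\}.$$
Once the gradients are given, property 3 determines $m+|S\setminus I|$ constant terms.

In case (β), the constant term of $\ell_k$ is determined too, by the gradients and the remaining constant terms. Indeed, two common zeros in $L$ of the $\ell_r$, $r\in S'$, differ by a vector of $H$ that is annihilated by $g_k$. Therefore
$$\dim Z-s\le c-w\big(|T|-(h+c-w)\big)-\mu-|S\setminus I|-e .$$
By (3.2), $|T|-(h+c-w)\ge z-h+1$. Also $w(z-h+1)\ge w+z-h$. Hence
$$\dim Z-s\le c-w-(z-h)-\mu-|S\setminus I|-e .$$
The right-hand side is at most $c-1$. Since $\mu\ge h+c-w-|S|+1$, it is also at most
$$|S\cap I|-e-z-1\le m-z-2 .$$
The proof is complete. □

In integer programming the constraints are usually prescribed and rational. Such problems form a null set in $\mathbb R^s$, so they need a separate theorem.

**Theorem 3.5** *Let $z\ge2$, and fix a nonempty polyhedron $K$ whose matrix $C$ is rational. For almost all admissible data in $\mathbb R^{s'}$,*
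$$\dim(E\setminus E^{Ge})\le\delta(2).$$
*In particular, $E=E^{Ge}$ for almost all data if $m\le3$.*

*Proof* Let the data be coercive and $\bar x\in E\setminus E^{Ge}$. Let $W$ be the smallest rational subspace of $\mathbb R^n$ containing $V$. Then $W\subset H$ and $\pi W=H_0$. For $r\in T\setminus I$, the rational vector $g_r$ vanishes on $V$, and hence on $W$.

For a layer $L$ with $Q_L\ne\emptyset$, put
$$J_L=S_L\cap I,\qquad \Phi_L=\{x\in L:\ell_r(x)=0\ \ \forall r\in S_L\setminus I\}.$$
Let $U_L\subset H$ be the linear subspace parallel to $\Phi_L$. Since $W\subset U_L$, we have $\pi\Phi_L=\pi L$.

If $J_L$ were empty, $L$ would be improving and $\Phi_L$ would be the affine hull of $Q_L$, contradicting Lemma 3.2. So $J_L\neq\emptyset$. By (D), the restrictions $g_j|_{U_L}$, $j\in J_L$, are dependent.

Because $K$ is fixed, the affine subspaces $\Phi_L$ belong to a countable family independent of the criteria. Fix the labels $\xi=\pi\bar x$, $H$, $\Phi=\Phi_{\bar L}$ and $J=J_{\bar L}$, and write $U=U_{\bar L}$. As in the preceding proof, we estimate the dimension of a semialgebraic set containing the possible triples $(\omega,y,\bar x)$, now with $\omega\in\mathbb R^{s'}$.

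The point $\bar x$ ranges over $\Phi\cap\pi^{-1}(\xi)$, which has dimension $\dim U-h$. The equations $\ell_i(\bar x)=0$ determine $m$ constant terms. The dependence of the $g_j|_U$, $j\in J$, has codimension at least $\dim U-|J|+1$. Since $h\ge2$, the dimension is at most
$$s'+|J|-h-1\le s'+|J|-3.\tag{3.3}$$
If $J\ne I$, this is at most $s'+m-4$.

If $J=I$, then $\bar L$ is not improving, so there is an improving layer $L\ne\bar L$. Choose a minimal set $J'\subset J_L$ for which the $g_j|_{U_L}$, $j\in J'$, are dependent. Add $\Phi_L$ and $J'$ to the labels, and fix a point $x_L\in\Phi_L$. The coefficients of the relation
$$\sum_{j\in J'}\lambda_jg_j|_{U_L}=0$$
are determined, up to a nonzero factor, by the restrictions $g_j|_H$.

The function $\sum_j\lambda_j\ell_j$ is constant on $\Phi_L$ and vanishes on $Q_L$. It therefore vanishes at $x_L$. It also vanishes at $\bar x$, so
$$\sum_{j\in J'}\lambda_j\,g_j^T(x_L-\bar x)=0 .$$
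Since $x_L-\bar x\notin H$, this is a nontrivial linear equation for the gradients once $\bar x$ and the restrictions $g_j|_H$ are prescribed. The dependence used in (3.3) involves only these restrictions. Hence the bound (3.3) drops by one, again to $s'+m-4$.

It remains to obtain the bound $s'+c-1$. Let $G$ be the matrix with rows $g_i^T$, $i\in I$. Since $V\ne\{0\}$ and $T\cap I\supset J\neq\emptyset$, this matrix belongs to
$$\Gamma=\big\{G:\ Gv\le0\text{ for some }v\in(0^+K)\setminus\{0\},\ \text{ but }Gv<0\text{ for no }v\in0^+K\big\}.$$
Here $Gv<0$ means that all components are negative. Coercive data exist, so some linear form is positive on $(0^+K)\setminus\{0\}$. Subtracting any positive multiple of it from all rows moves a matrix of $\Gamma$ out of $\Gamma$. Thus the semialgebraic set $\Gamma$ has empty interior, and its codimension is at least one.

Consequently, the conditions $\pi\bar x=\xi$, $\ell_i(\bar x)=0$ for $i\in I$, and $G\in\Gamma$ define a set of dimension at most $s'+c-1$. We intersect it with the preceding set and apply (F3) for each of the countably many labels. □

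### 3.3 Lower bounds

We now show that both bounds are attained on open sets of data. The idea is to make several ratios constant on a line and to arrange that no point off the line is at least as good in all of them. The remaining criteria improve along the line. If the line meets $\Lambda$ only once, that point is efficient, and distant feasible points near the line make it improper.

**Theorem 3.6** *Let $z\ge2$.*

(a) *If $\delta(z)\ge0$ and $p\ge n$, there is a nonempty open set of admissible data in $\mathbb R^s$ at every point of which $E\setminus E^{Ge}$ is unbounded and has dimension at least $\delta(z)$.*

(b) *If $\delta(2)\ge0$ and $K=\mathbb R^n_+$ is fixed, there is a nonempty open set of admissible data in $\mathbb R^{s'}$ at every point of which $E\setminus E^{Ge}$ is unbounded and has dimension at least $\delta(2)$.*

*Proof* Put $z'=z$ in case (a) and $z'=2$ in case (b). Let $\delta=\delta(z')$ and $q=z'+\delta$. Then
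$$q\ge2,\qquad q+1\le z'+c,\qquad q+2\le m .$$
Renumber the variables so that $x_1,\dots,x_{z'}$ are integer and $x_{z'+1},\dots,x_{z'+c}$ are continuous. Any remaining variables are integer; they occur only in case (b).

Write $\sigma=x_1+\dots+x_n$. The reference data $\omega^0$ consist of the constraints $-x_k\le0$ for $1\le k\le n$, followed in case (a) by $p-n$ copies of $-x_1\le0$, and the criteria
$$\begin{aligned}
f_i&=\frac{x_{i+1}-x_1}{\sigma+1}\quad(1\le i<q),\qquad\qquad f_q=\frac{x_{q+1}-x_1}{\sigma+2},\\[2pt]
f_{q+1}&=\frac{qx_1-\sum_{j=2}^{q+1}x_j+\sum_{k=q+2}^{n}x_k}{q\sigma+q+1},\qquad f_i=\frac1{\sigma+1}\quad(q+2\le i\le m).
\end{aligned}\tag{3.4}$$
In case (b), only the criteria will be perturbed.

*Step 1: a family of lines.* Consider lines $u+\mathbb Rv$ normalized by $u_1=0$ and $v_1=1$. Put
$$\Delta_i=(a_i^Tu+\alpha_i)\,b_i^Tv-(b_i^Tu+\beta_i)\,a_i^Tv .$$
Whenever the denominators are nonzero,
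$$f_i(u+tv)-\frac{a_i^Tv}{b_i^Tv}=\frac{\Delta_i}{D_i(u+tv)\,b_i^Tv}.\tag{3.5}$$
For parameters $\omega$, $\tau\in\mathbb R$ and $\eta=(\eta_2,\dots,\eta_q)$, consider the following $2n-2$ equations in the $2n-2$ free coordinates of $(u,v)$:
$$\begin{cases}
\Delta_i=0 &(1\le i\le q+1),\\
C_ku=d_k,\quad C_kv=0&(q+2\le k\le n),\\
v_j=1+\tau(\eta_j-u_j)&(2\le j\le q).
\end{cases}\tag{3.6}$$
At $(\omega,\tau,\eta)=(\omega^0,0,\mathbf 1)$, a solution is $u=0$ and $v=v^0=(1,\dots,1,0,\dots,0)$, with $q+1$ ones.

Let $(\dot u,\dot v)$ solve the linearized system at this point. The last two groups of equations give $\dot u_k=\dot v_k=0$ for $k\ge q+2$, and $\dot v_j=0$ for $2\le j\le q$. The first group gives
$$(q+1)\dot u_{i+1}=\beta_i\dot v_{i+1}\quad(1\le i\le q),\qquad q\sum_{j=2}^{q+1}\dot u_j=\sum_{j=2}^{q+1}\dot v_j .$$
Hence $\dot u_j=0$ for $j\le q$, and $(q+1)\dot u_{q+1}=2\dot v_{q+1}=2q\dot u_{q+1}$. Since $q\ge2$, we get $\dot u=\dot v=0$.

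By the implicit function theorem, (3.6) has a locally unique solution $(u,v)(\omega,\tau,\eta)$. It is analytic and semialgebraic on a small open box around $(\omega^0,0,\mathbf 1)$. We shrink the box so that the following properties hold throughout.

(i) The data are admissible and coercive, and $C\mathbf 1<0$.

(ii) $\|u\|\le1$, and $C_kv\le-1/2$ for $k\notin\{q+2,\dots,n\}$. In particular, $v\in0^+K$.

(iii) $\Delta_i>0$ for $i\ge q+2$.

(iv) Put $y_i=a_i^Tv/b_i^Tv$ and $g_i=a_i-y_ib_i$ for $i\le q+1$. The only solution of
$$x_1=0,\qquad g_i^Tx\le0\ \ (i\le q+1),\qquad C_kx\le0\ \ (q+2\le k\le n)$$
is $x=0$.

For (i), note that at $\omega^0$ the forms $b_i^Tx+\beta_i\lambda$ are positive on the nonzero points of the cone $\{(x,\lambda):Cx\le\lambda d,\ \lambda\ge0\}$. This persists nearby, by compactness of the unit sphere. The inequality $C\mathbf 1<0$ also persists, and it implies $K\ne\emptyset$. Properties (ii) and (iii) follow by continuity.

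For (iv), at the reference point $g_i=a_i$, and the left-hand sides of the $n$ inequalities sum to zero. So all of them are equalities, which gives $x=0$. This too persists by compactness.

*Step 2: an irrational slope gives an improper solution.* Choose $t_0$ large, uniformly over the box. Let $t>t_0$ be an integer, let $\tau=1/t$, and take $\eta_j=1$ for $2\le j\le z'$. Put $\bar x=u+tv$. By (3.6),
$$\bar x_1=t,\qquad \bar x_j=t+\eta_j\quad(2\le j\le q).\tag{3.7}$$
In case (b) we also have $\bar x_k=0$ for $k\ge q+2$. Thus $\bar x\in\Lambda$. By (ii) and (3.6), $\bar x\in K$.

We claim that $\bar x\in E\setminus E^{Ge}$ if $v_2$ is irrational. By (3.5), $f_i(\bar x)=y_i$ for $i\le q+1$. Suppose that $x\in X$ and $f(x)\le f(\bar x)$. Then $x-\bar x$ satisfies the inequalities in (iv), whose coefficient vectors are all orthogonal to $v$. Hence (iv) gives
$$x-\bar x=(x_1-t)v .$$
Both $x_1-t$ and $x_2-\bar x_2=(x_1-t)v_2$ are integers, so $x=\bar x$. This proves that $\bar x\in E$.

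By (i), the cone $0^+K$ has nonempty interior. It therefore contains integer vectors $v^\nu$ with $\|v^\nu\|\to\infty$ whose directions converge to that of $v$. The points $x^\nu=\bar x+v^\nu$ belong to $X$, and
$$f_i(x^\nu)\to\frac{a_i^Tv}{b_i^Tv}\qquad(i\in I).$$
By (3.5) and (iii), this limit equals $f_i(\bar x)$ for $i\le q+1$ and is smaller than $f_i(\bar x)$ for $i\ge q+2$. So the gain in $f_m$ has a positive limit while all losses tend to zero. Thus (2.1) holds, and the claim is proved.

*Step 3: irrational slopes cannot be avoided.* For real $t>t_0$, put $\rho_\omega(t)=v_2(\omega,1/t,\mathbf 1)$. We first compute this function at $\omega^0$. Let
$$N=(q+1)(t+1),\qquad \theta=\frac{\sqrt{N^2+4}-N}{2},\qquad \rho=\frac{1+\theta}{1-q\theta},$$
and set
$$\bar x=(t,\underbrace{t+1,\dots,t+1}_{q-1},\,t+1+\theta,\,0,\dots,0),\qquad v=(1,\underbrace{\rho,\dots,\rho}_{q},0,\dots,0).$$
At $\bar x$ we have $\sigma+1=N+\theta=1/\theta$. Hence $f_i(\bar x)=\theta$ for $i\le q$, and $f_{q+1}(\bar x)=-\theta$. These values equal $a_i^Tv/b_i^Tv$, because $(\rho-1)/(1+q\rho)=\theta$.

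So $(\bar x-tv,v)$ solves (3.6) with $\tau=1/t$ and $\eta=\mathbf 1$. It tends to $(0,v^0)$ as $t\to\infty$, since $(q+1)t\theta\to1$. By local uniqueness, $\rho_{\omega^0}(t)=\rho$ for large $t$. As $N^2+4$ is not a square in $\mathbb R(t)$, the function $\rho_{\omega^0}$ is not a rational function.

We show next that the same is true for all $\omega$ near $\omega^0$. The map $(\omega,t)\mapsto\rho_\omega(t)$ is semialgebraic, so a nonzero polynomial $\Pi(\omega,t,Y)$ vanishes on its graph. Let $\kappa$ be the degree of $\Pi$. The polynomial $\Pi(\omega,\cdot,\cdot)$ is nonzero for a dense set of $\omega$. Normalizing coefficients and passing to the limit, we obtain for *every* $\omega$ in the box a nonzero polynomial $\Pi_\omega$ of degree at most $\kappa$ with
$$\Pi_\omega(t,\rho_\omega(t))\equiv0 .$$

If $\rho_\omega=P_1/P_2$ with coprime real polynomials $P_1,P_2$, then $P_2Y-P_1$ divides $\Pi_\omega$. Hence $P_1$ and $P_2$ have degree at most $\kappa$. Suppose this happened along a sequence converging to $\omega^0$. Normalizing the pairs $(P_1,P_2)$ and passing to the limit would show that $\rho_{\omega^0}$ is a rational function. Therefore $\omega^0$ has an open neighborhood $\mathcal U$ in which no $\rho_\omega$ is a rational function.

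Fix $\omega\in\mathcal U$. Since $\rho_\omega$ is analytic, some irreducible factor $F\in\mathbb R[t,Y]$ of $\Pi_\omega$ vanishes on its whole graph, and $\deg_YF\ge2$. Suppose that $\rho_\omega(t)\in\mathbb Q$ for all large integers $t$. Write $F=\sum_\nu\gamma_\nu F_\nu$, where the real numbers $\gamma_\nu$ are linearly independent over $\mathbb Q$ and the $F_\nu\in\mathbb Q[t,Y]$ are nonzero, of degree at most $\deg F$.

Then $F_1$ vanishes at infinitely many zeros of $F$. By Bézout's theorem $F$ divides $F_1$, so the two are proportional. Thus $F_1$ is irreducible, $\deg_YF_1\ge2$, and $F_1(t,\cdot)$ has a rational root for every large integer $t$. This contradicts (F4).

Hence $\rho_\omega(t)$ is irrational for infinitely many integers $t>t_0$. By Step 2 and (3.7), the set $E\setminus E^{Ge}$ is unbounded.

*Step 4: the dimension.* For $\delta=0$ the proof is finished. If $\delta\ge1$, fix one of the integers $t$ just found and vary $(\eta_{z'+1},\dots,\eta_q)$ in a small $\delta$-dimensional cube around $\mathbf 1$. On this cube $v_2$ is analytic and takes an irrational value. So each of its rational level sets is null, and $v_2$ is irrational almost everywhere.

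By Step 2 and (3.7), the projection of $E\setminus E^{Ge}$ onto the coordinates $x_{z'+1},\dots,x_q$ contains a set of positive $\delta$-dimensional measure. Thus $\dim(E\setminus E^{Ge})\ge\delta$. □

Lemma 2.2, Proposition 3.3, and Theorems 3.4 and 3.6(a) together answer question (Q3) of [11] for every division of the variables into integer and continuous ones.

**Corollary 3.7** *Let $p\ge n$. The equality $E=E^{Ge}$ holds for almost all admissible data in $\mathbb R^s$ if and only if*
$$z\le1,\qquad\text{or}\qquad c=0,\qquad\text{or}\qquad m\le z+1 .$$
*In every other case, it fails at all points of a nonempty open set of admissible data.*

The restriction $p\ge n$ excludes only a vacuous case. If $p<n$, then a nonempty $K$ contains a line, and by Lemma 2.2 the admissible data form a null set.

## 4 Further analysis

### 4.1 The smallest robust counterexample

**Example 4.1** Let $K=\mathbb R^3_+$, $\Lambda=\mathbb Z^2\times\mathbb R$, and $\sigma=x_1+x_2+x_3$. For $q=2$ and $m=4$, formula (3.4) reads
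$$f(x)=\left(\frac{x_2-x_1}{\sigma+1},\ \ \frac{x_3-x_1}{\sigma+2},\ \ \frac{2x_1-x_2-x_3}{2\sigma+3},\ \ \frac1{\sigma+1}\right).$$
For every large integer $t$, the point
$$\Big(t,\ \ t+1,\ \ \tfrac12\big(\sqrt{9(t+1)^2+4}-(t+1)\big)\Big)$$
is improperly efficient. This follows from Steps 2 and 3 above, since $9(t+1)^2+4$ is not a perfect square. Moreover, every problem with sufficiently close data has infinitely many improperly efficient solutions.

By Corollary 3.7, each ingredient is needed. Generic properness is restored if one criterion is dropped, if one integer variable is made continuous, or if the continuous variable is made integer.

### 4.2 The regularity conditions of Huong, Yao and Yen

The conditions of [11] at a point $\bar x\in E$ require that no $v\in(0^+K)\setminus\{0\}$ satisfy the following relations, for any distinct indices in $I$:

- **(R1)** $\langle\nabla f_i(\bar x),v\rangle=\langle\nabla f_j(\bar x),v\rangle=0$;
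- **(R2)** $b_i^Tv=0$, $\langle\nabla f_i(\bar x),v\rangle\le0$, $\langle\nabla f_j(\bar x),v\rangle>0$;
- **(R3)** $\langle\nabla f_i(\bar x),v\rangle<0$, $\langle\nabla f_j(\bar x),v\rangle=0$, $\langle\nabla f_k(\bar x),v\rangle>0$.

For $z=0$, Theorems 3.1 and 3.2 of [11] derive properness from (R1) and (R2) when $m=2$, and from all three conditions when $m\ge3$. The next theorem shows that (R3) can be omitted. Its proof begins with the limiting-direction argument of [11].

**Theorem 4.2** *Suppose that $z\le1$ or that $C$ is rational. For any $m\ge2$, every $\bar x\in E$ satisfying* (R1) *and* (R2) *belongs to $E^{Ge}$.*

*Proof* Suppose not, and take $i$ and $x^\nu$ as in (2.1). If the sequence were bounded, $\bar x$ would be improper for the problem obtained by intersecting $K$ with a large box. This contradicts Proposition 3.3. So we may assume that $\|x^\nu\|\to\infty$ and $x^\nu/\|x^\nu\|\to v\in0^+K$.

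Put $y=f(\bar x)$. Since $\ell_i(x^\nu)<0$, we have $g_i^Tv\le0$. If $b_i^Tv=0$, then (R2) gives $g_j^Tv\le0$ for all $j\in I$. If $b_i^Tv>0$, the ratios $D_j(x^\nu)/D_i(x^\nu)$ are bounded. Then (2.1) and (2.3) give $\ell_j(x^\nu)\le o(\|x^\nu\|)$, and again $g_j^Tv\le0$ for all $j\in I$. By (R1), at most one of these inequalities is an equality.

It suffices to find $v'\in\Lambda\cap0^+K$ with $g_j^Tv'\le0$ for all $j\in I$ and at least one strict inequality. Indeed, $\bar x+v'\in X$ then contradicts the efficiency of $\bar x$. If $z\le1$, a positive multiple of $v$ will do.

If $C$ is rational, consider the rational subspace
$$U=\{u: C_ku=0\text{ for all }k\text{ with }C_kv=0\}.$$
Points of $U$ near $v$ belong to $0^+K$ and preserve the strict inequalities. If $g_j^Tv=0$ for one index $j$, then $g_j$ either vanishes on $U$ or is negative on an open subset of $U$ having $v$ in its closure. In all cases there is a rational point of $U$ near $v$ satisfying the required inequalities. A positive integer multiple of it lies in $\Lambda$. □

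### 4.3 Essentialness of the assumptions

Condition (R1) concerns *pairs* of criteria. For continuous variables and coercive data, it is enough to exclude recession directions orthogonal to *all* the gradients [13, Corollary 1], and Proposition 3.3 shows that even this is unnecessary. With two integer variables, pairs cannot be replaced by triples.

**Example 4.3** Let $K=\mathbb R^2_+$, $\Lambda=\mathbb Z^2$, and
$$f_1=\frac{x_2-\sqrt2\,x_1}{x_1+x_2+1},\qquad f_2=-f_1,\qquad f_3=\frac1{x_1+x_2+1}.$$
If $x,\bar x\in X$ and $f(x)\le f(\bar x)$, then $f_1(x)=f_1(\bar x)$. Since $\sqrt2$ is irrational, this forces $x=\bar x$. Hence $E=X$.

Given $\bar x\in X$, put $v=\bar x+(1,\sqrt2)/(1+\sqrt2)$ and $x^\nu=\bar x+\lfloor\nu v\rfloor$, with rounding in each coordinate. Then $f_j(x^\nu)\to f_j(\bar x)$ for $j=1,2$, while $f_3(x^\nu)\to0<f_3(\bar x)$. Thus $E^{Ge}=\emptyset$.

Condition (R2) holds because the data are coercive. Every nonzero recession direction has a negative product with $\nabla f_3(\bar x)$, and $\nabla f_2=-\nabla f_1$. So (R3) holds, and no nonzero recession direction is orthogonal to all three gradients. The denominators coincide, so the example also shows that Proposition 4.2 of [11], on common denominators, does not extend to two integer variables.

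**Example 4.4** The rationality of $C$ cannot be dropped from Theorem 4.2. Keep $\Lambda=\mathbb Z^2$ and the two criteria $f_1,f_3$ of Example 4.3, and let
$$K=\{x:x_1\ge0,\ x_2\ge\sqrt2\,x_1\}.$$
The origin is the unique minimizer of $f_1$ on $X$, so it is efficient. It satisfies (R1) and (R2). Along $x^\nu=(\nu,\lceil\sqrt2\,\nu\rceil)$, the loss in $f_1$ tends to $0$ and the gain in $f_3$ tends to $1$. Hence the origin is improper.

## 5 Concluding remarks and open questions

The generic version of Choo's theorem on unbounded polyhedra holds for continuous problems, for problems with one integer variable, and for pure integer problems. For the remaining mixed-integer problems it holds up to $z+1$ criteria and no further. On fixed polyhedra with rational constraint matrices it holds up to three criteria, and the orthant shows that this number cannot be raised when $z\ge2$ and $c\ge1$. The generic statements say nothing about criteria with prescribed zero coefficients, since these form null sets.

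We leave two questions open.

1. *For a given polyhedron with rational constraint matrix, can the least almost-everywhere bound for $\dim(E\setminus E^{Ge})$ be read off from its unbounded faces?*
2. *What is the analogue of Corollary 3.7 when a prescribed number of the criteria are affine?*

## References

1. Basu, A., Conforti, M., Cornuéjols, G., Zambelli, G.: Maximal lattice-free convex sets in linear subspaces. Math. Oper. Res. **35**, 704–720 (2010)
2. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
3. Chaiblaine, Y., Moulaï, M., Cherfaoui, Y.: An exact method for optimizing two linear fractional functions over the efficient set of a multiobjective integer linear fractional program. arXiv:2003.05364 (2020)
4. Chew, K.L., Choo, E.U.: Pseudolinearity and efficiency. Math. Program. **28**, 226–239 (1984)
5. Choo, E.U.: Proper efficiency and the linear fractional vector maximum problem. Oper. Res. **32**, 216–220 (1984)
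6. Del Pia, A., Sommerfeld, B.: Frank-Wolfe theorems for mixed integer quadratic optimization. arXiv:2611.15055 (2026)
7. Geoffrion, A.M.: Proper efficiency and the theory of vector maximization. J. Math. Anal. Appl. **22**, 618–630 (1968)
8. Hardy, G.H., Wright, E.M.: An Introduction to the Theory of Numbers, 6th edn. Oxford University Press, Oxford (2008)
9. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
10. Huong, N.T.T., Wen, C.-F., Yao, J.-C., Yen, N.D.: Proper efficiency in linear fractional vector optimization via Benson's characterization. Optimization **72** (2023)
11. Huong, N.T.T., Yao, J.-C., Yen, N.D.: Geoffrion's proper efficiency in linear fractional vector optimization with unbounded constraint sets. J. Glob. Optim. (2020). https://doi.org/10.1007/s10898-020-00927-7
12. Huong, N.T.T., Yao, J.-C., Yen, N.D.: New results on proper efficiency for a class of vector optimization problems. Appl. Anal. (2020). https://doi.org/10.1080/00036811.2020.1712373
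13. Huong, N.T.T., Yen, N.D.: Improperly efficient solutions in a class of vector optimization problems. arXiv:2008.00491 (2020)
14. Isermann, H.: Proper efficiency and the linear vector maximum problem. Oper. Res. **22**, 189–191 (1974)
15. Lang, S.: Fundamentals of Diophantine Geometry. Springer, New York (1983)
16. Meyer, R.R.: On the existence of optimal solutions to integer and mixed-integer programming problems. Math. Program. **7**, 223–235 (1974)
17. Steuer, R.E.: Multiple Criteria Optimization: Theory, Computation and Application. Wiley, New York (1986)
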